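# A short proof of asymptotic normality for smooth backfitting in varying coefficient models with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, El Ghouch and Van Keilegom derived the limit law of the smooth backfitting estimator in a varying coefficient model with a randomly right censored response. We give a short, self-contained proof, for local linear and for higher odd order fitting. It rests on a lower bound for the least squares criterion and one application of Jensen's inequality, and it makes no use of the backfitting iteration. The setting is theirs: a regular design, a bounded and truncated response function, independent censoring with a continuous distribution, bandwidths of the optimal order, and interior points. We read their smoothness condition as including boundedness of the highest derivative, and we show that the local linear theorem is false if nothing is assumed at the endpoints.

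**Keywords**

Smooth backfitting, random right censoring, synthetic data, local polynomial smoothing, oracle property, duality

**AMS 2000 subject classifications:** 62G08; 62N01

## 1 Introduction and model

The varying coefficient model of Hastie and Tibshirani [1993] keeps the form of a linear regression but lets each slope change with a covariate of its own. For a response $Y$, a known function $\phi$, and covariates $\mathbf U=(\mathbf X,\mathbf Z)$ with $\mathbf X\in[0,1]^d$ and $\mathbf Z\in\mathbb R^d$, it states that

$$
m(\mathbf U):=E(\phi(Y)\mid\mathbf U)=Z_1\alpha_1(X_1)+\cdots+Z_d\alpha_d(X_d). \tag{1}
$$

Smooth backfitting (SBF), due to Mammen et al. [1999], fits such structures with one and two dimensional smoothing only. Lee et al. [2012] developed it for model (1). Yang et al. [2013] combined it with the transformation of Koul et al. [1981] to allow for right censoring. Their main result, Theorem 2, says that the local linear estimators of the $\alpha_j$ are asymptotically normal and independent at interior points, with the bias and variance of a univariate smoother.

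Their proof has two layers. The first is the theory of Lee et al. [2012], which projects a $d$-dimensional pilot estimator, shows that a product of empirical projections is a contraction, and analyses the resulting Neumann series. The second returns to this series to follow the Kaplan–Meier error through it. For the uncensored additive model, Hiabu et al. [2022] simplified the theory by projecting the data directly. They obtain existence from the closedness of sums of subspaces, which they prove by a compactness argument.

In this paper we prove the theorem of Yang et al. [2013] directly from the normal equation, under the assumptions listed in Sections 2 and 3. There are three steps.

1. The operator in the normal equation is bounded below. For its expectation this is immediate from the design condition, and crude variance bounds control the difference.
2. The true coefficient functions, shifted by the asserted bias, nearly solve the noiseless equation.
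3. The other components enter the equation for $\alpha_j(x)$ only through linear functionals of the estimation error. By Jensen's inequality, the noise in such a functional has order $n^{-1/2}$.

No pilot estimator, product of projections, limiting operator or series expansion appears. We also need no uniform convergence theorem for kernel estimators and no expansion at the boundary. The only probabilistic results used without proof are Lyapunov's central limit theorem and the $n^{-1/2}$ uniform rate of an empirical distribution function.

Several ingredients have precedents. Like Hiabu et al. [2022], we bypass the pilot estimator. The bound on the expectation in the first step is a fixed bandwidth form of inequality (3.4) of Lee et al. [2012]. Comparing a Gram operator with its expectation, and moving its inverse onto a functional, are standard devices for series estimators; see Newey [1997]. Approximate solutions were used for SBF by Yu et al. [2008], and the cancellation in the second step is the one behind the double smoothing of He and Huang [2009]. The closest relative of the third step is in Mammen and Park [2005], who write the stochastic part of the additive SBF estimator as a univariate smoother plus an average of the errors with bounded weights. We need only a mean square bound on such weights, and it takes one line.

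Section 2 recalls the synthetic responses. Section 3 defines the local linear estimator and states the three steps and the theorem. Section 4 treats local polynomials, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Transformation of data

Let $C$ be a censoring variable with distribution function $G$, and put $T=\min(Y,C)$ and $\delta=I(Y\le C)$. The data are $n$ independent copies $(T_i,\delta_i,\mathbf U_i)$ of $(T,\delta,\mathbf U)$. Model (1) and the following conditions are always in force.

(A1) $C$ is independent of $Y$.

(A2) $P(Y\le C\mid\mathbf U,Y)=P(Y\le C\mid Y)$.

(A3) $\phi$ is bounded and vanishes on $(\tau_0,\infty)$, for some $\tau_0$ below the right endpoint of the support of $T$.

The synthetic responses of Koul et al. [1981] and the Kaplan–Meier estimator of $G$ are given by

$$
Y_i^G=\frac{\delta_i\phi(T_i)}{1-G(T_i-)},\qquad
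1-\hat G(t)=\prod_{i=1}^n\left(1-\frac{(1-\delta_i)I(T_i\le t)}{\sum_{l=1}^nI(T_l\ge T_i)}\right).
$$

Define $Y_i^{\hat G}$ in the same way with $\hat G$ in place of $G$, and write

$$
Y_i^{\hat G}=m(\mathbf U_i)+\varepsilon_i+\Delta_i,\qquad
\varepsilon_i=Y_i^G-m(\mathbf U_i),\qquad \Delta_i=Y_i^{\hat G}-Y_i^G. \tag{2}
$$

By (A1) and (A2), $E(\delta\mid\mathbf U,Y)=1-G(Y-)$, so $E(\varepsilon_i\mid\mathbf U_i)=0$. By (A3), $G(\tau_0)<1$, so $Y_i^G$ and $\varepsilon_i$ are bounded by a constant. We put $\sigma_G^2(\mathbf U)=\mathrm{Var}(Y^G\mid\mathbf U)$.

## 3 Estimation with local linear fitting

Let $K$ be a kernel and $h_1,\dots,h_d$ bandwidths. Put $h=n^{-1/5}$ and $r_n=n^{-2/5}$. The Euclidean norm of a vector or matrix is denoted by $|\cdot|$.

**Assumption B**

(B1) $E(\mathbf Z\mathbf Z^\top\mid\mathbf X=\mathbf x)$ is continuous on $[0,1]^d$, with all eigenvalues at least $\lambda>0$.

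(B2) $E|\mathbf Z|^4<\infty$.

(B3) $\mathbf X$ has a continuous, strictly positive density $p$ on $[0,1]^d$, with marginals $p_j$.

(B4) $K$ is a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$.

(B5) $h_j/h\to b_j\in(0,\infty)$ for each $j$.

**Assumption C**

(C1) $E(\mathbf Z\mathbf Z^\top\sigma_G^2(\mathbf U)\mid\mathbf X=\mathbf x)$ is continuous on $[0,1]^d$.

(C2) Each $\alpha_j$ has a bounded continuous second derivative on $(0,1)$.

**Remark 1.** These are the conditions of Theorem 2 of Yang et al. [2013], with two relaxations and one clarification. We do not ask for bounded conditional fourth moments of $\mathbf Z$, or for differentiability of $E(Z_jZ_k\mid\mathbf X=\mathbf x)$. The clarification is the word "bounded" in (C2). Their condition is worded on the open interval, whereas the results of Lee et al. [2012] that they invoke assume $\alpha_j\in C^2[0,1]$, which implies (C2). Proposition 1 below shows that the open interval wording cannot be taken literally.

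### 3.1 The smooth backfitting equation

Let $\mathbf w(t)=(1,t)^\top$ and, for $x,v\in[0,1]$,

$$
\mathbf w_j(x,v)=\mathbf w\Big(\frac{v-x}{h_j}\Big),\qquad
K_{h_j}(x,v)=\frac{K((x-v)/h_j)}{\int_0^1K((s-v)/h_j)\,ds}. \tag{3}
$$

Then $K_{\mathbf h}(\mathbf x,\mathbf X_i)=\prod_jK_{h_j}(x_j,X_{i,j})$ is a product probability density in $\mathbf x\in[0,1]^d$. Let $\mathcal H$ be the Hilbert space of tuples $\mathbf f=(\mathbf f_1,\dots,\mathbf f_d)$ of square integrable functions $\mathbf f_j:[0,1]\to\mathbb R^2$, with inner product $\langle\mathbf f,\mathbf g\rangle=\sum_j\int_0^1\mathbf f_j^\top\mathbf g_j\,dx$ and norm $\|\cdot\|$. The SBF estimator $\hat{\boldsymbol\alpha}$ is the minimizer of

$$
SL(\mathbf f)=\frac1n\sum_{i=1}^n\int\big[Y_i^{\hat G}-F_i(\mathbf x)\big]^2K_{\mathbf h}(\mathbf x,\mathbf X_i)\,d\mathbf x,
\qquad F_i(\mathbf x)=\sum_{j=1}^dZ_{i,j}\mathbf w_j(x_j,X_{i,j})^\top\mathbf f_j(x_j). \tag{4}
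$$

Its $j$th component estimates $\boldsymbol\alpha_j=(\alpha_j,h_j\alpha_j')^\top$.

Define $\mathbf W_i\in\mathcal H$ by $\mathbf W_{i,j}(x)=Z_{i,j}\mathbf w_j(x,X_{i,j})K_{h_j}(x,X_{i,j})$, and let

$$
\hat{\mathbf Q}_j(x)=\frac1n\sum_{i=1}^n\mathbf W_{i,j}(x)Z_{i,j}\mathbf w_j(x,X_{i,j})^\top,\qquad
\hat{\mathbf Q}_{jk}(x,y)=\frac1n\sum_{i=1}^n\mathbf W_{i,j}(x)\mathbf W_{i,k}(y)^\top\quad(k\ne j).
$$

The formula

$$
(\hat A\mathbf f)_j(x)=\hat{\mathbf Q}_j(x)\mathbf f_j(x)+\sum_{k\ne j}\int_0^1\hat{\mathbf Q}_{jk}(x,y)\mathbf f_k(y)\,dy \tag{5}
$$

defines a bounded self-adjoint operator on $\mathcal H$ that depends only on the covariates. Integrating out the unused coordinates gives

$$
\langle\mathbf f,\mathbf W_i\rangle=\int F_i(\mathbf x)K_{\mathbf h}(\mathbf x,\mathbf X_i)\,d\mathbf x,\qquad
\langle\mathbf f,\hat A\mathbf f\rangle=\frac1n\sum_{i=1}^n\int F_i(\mathbf x)^2K_{\mathbf h}(\mathbf x,\mathbf X_i)\,d\mathbf x. \tag{6}
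$$

Jensen's inequality now yields the bound on which the proof turns:

$$
\frac1n\sum_{i=1}^n\langle\mathbf f,\mathbf W_i\rangle^2\le\langle\mathbf f,\hat A\mathbf f\rangle\qquad\text{for all }\mathbf f\in\mathcal H. \tag{7}
$$

We write $\hat A\ge c$ when $\langle\mathbf f,\hat A\mathbf f\rangle\ge c\|\mathbf f\|^2$ for all $\mathbf f$, and likewise for matrices.

**Lemma 1.** *Under Assumption (B), there is a constant $c>0$ such that $E\hat A\ge2c$ for large $n$, and the event $\mathcal E_n=\{\hat A\ge c\}$ has probability tending to one.*

On $\mathcal E_n$ the operator $\hat A$ has an inverse of norm at most $1/c$. By (6), $SL$ then has a unique minimizer in $\mathcal H$, the solution of the SBF equation

$$
\hat A\hat{\boldsymbol\alpha}=\frac1n\sum_{i=1}^n\mathbf W_iY_i^{\hat G}. \tag{8}
$$

Tuples with a single nonzero component show that on $\mathcal E_n$ we have $\hat{\mathbf Q}_j(x)\ge c$ for almost every $x$, and so for every $x$ by continuity. Hence, by (5), $\hat{\boldsymbol\alpha}$ has a continuous version that satisfies (8) at every point. We use this version. Its definition outside $\mathcal E_n$ is immaterial.

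**Remark 2.** Yang et al. [2013] minimize over all tuples with $SL(\mathbf f)<\infty$. On $\mathcal E_n$ this set is $\mathcal H$. Indeed, if a sum of functions of separate variables is square integrable for a product probability measure, then so is each summand, by Fubini's theorem. Thus $SL(\mathbf f)<\infty$ implies $c\int|\mathbf f_j|^2\le\int\mathbf f_j^\top\hat{\mathbf Q}_j\mathbf f_j<\infty$.

### 3.2 Asymptotic distribution of the estimator

Let $\mu_2=\int t^2K(t)\,dt$, $\boldsymbol\Omega_1=\int\mathbf w\mathbf w^\top K$ and $\boldsymbol\Omega_2=\int\mathbf w\mathbf w^\top K^2$. The functions

$$
q_j(x)=E(Z_j^2\mid X_j=x)\,p_j(x),\qquad s_j(x)=E(Z_j^2\sigma_G^2(\mathbf U)\mid X_j=x)\,p_j(x)
$$

are continuous by (B1), (B3) and (C1), and $q_j>0$. The asymptotic bias and variance will be

$$
\boldsymbol\beta_j(x)=\frac{b_j^2}{2}\alpha_j''(x)\begin{pmatrix}\mu_2\\0\end{pmatrix},\qquad
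\mathbf V_j(x)=\frac{s_j(x)}{b_jq_j(x)^2}\,\boldsymbol\Omega_1^{-1}\boldsymbol\Omega_2\boldsymbol\Omega_1^{-1}.
$$

We centre the estimator at $\boldsymbol\theta_j=\boldsymbol\alpha_j+r_n\boldsymbol\beta_j$. By (2) and (8), the error $\mathbf e=\hat{\boldsymbol\alpha}-\boldsymbol\theta$ satisfies, on $\mathcal E_n$,

$$
\hat A\mathbf e=\frac1n\sum_{i=1}^n\mathbf W_i(\varepsilon_i+\Delta_i)+\boldsymbol\rho,
\qquad\text{where }\ \boldsymbol\rho=\frac1n\sum_{i=1}^n\mathbf W_i\,m(\mathbf U_i)-\hat A\boldsymbol\theta. \tag{9}
$$

The next lemma says that the centring is correct.

**Lemma 2.** *Under Assumptions (B) and (C2), $\|\boldsymbol\rho\|=o_p(r_n)$, and $\boldsymbol\rho_j(x)=o_p(r_n)$ for every $j$ and every $x\in(0,1)$.*

Combined with (7), it shows that averages of the error are of smaller order than $r_n$.

**Lemma 3.** *Suppose that Assumptions (B) and (C2) hold and that $G$ is continuous. If $\mathbf u_n\in\mathcal H$ is a function of $\mathbf U_1,\dots,\mathbf U_n$ with $\|\mathbf u_n\|=O_p(1)$, then $\langle\mathbf u_n,\mathbf e\rangle=o_p(r_n)$.*

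The integrals in $(\hat A\mathbf e)_j(x)$ are averages of this kind. Once they are removed, (9) is the equation of a univariate smoother, and we obtain Theorem 2 of Yang et al. [2013].

**Theorem 1.** *Suppose that Assumptions (B) and (C) hold and that $G$ is continuous. For every $\mathbf x\in(0,1)^d$, the vectors*

$$
n^{2/5}\big(\hat{\boldsymbol\alpha}_j(x_j)-\boldsymbol\alpha_j(x_j)\big),\qquad j=1,\dots,d,
$$

*converge jointly in distribution to independent vectors with laws $N(\boldsymbol\beta_j(x_j),\mathbf V_j(x_j))$.*

## 4 Extension to local polynomial fitting

For a fit of odd order $\ell$, let the components of $\mathcal H$ take values in $\mathbb R^{\ell+1}$, and redefine

$$
\mathbf w(t)=(1,t,\dots,t^\ell)^\top,\qquad h=n^{-1/(2\ell+3)},\qquad r_n=h^{\ell+1},
$$

$$
\boldsymbol\alpha_j=\Big(\frac{h_j^k\alpha_j^{(k)}}{k!}\Big)_{k=0}^{\ell},\qquad
\boldsymbol\beta_j=\frac{b_j^{\ell+1}\alpha_j^{(\ell+1)}}{(\ell+1)!}\,\boldsymbol\Omega_1^{-1}\boldsymbol\eta,\qquad
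\boldsymbol\eta=\int t^{\ell+1}\mathbf w(t)K(t)\,dt.
$$

All other definitions, and (B5), are read with these choices. Condition (C2) becomes:

(C2′) Each $\alpha_j$ has a bounded continuous derivative of order $\ell+1$ on $(0,1)$.

For $\ell=1$ this is the setting of Section 3. Lemmas 1–3 hold with (C2′) in place of (C2), and they give Theorem 3 of Yang et al. [2013], with the same clarification as in Remark 1.

**Theorem 2.** *Suppose that Assumptions (B), (C1) and (C2′) hold and that $G$ is continuous. For every $\mathbf x\in(0,1)^d$, the vectors $r_n^{-1}(\hat{\boldsymbol\alpha}_j(x_j)-\boldsymbol\alpha_j(x_j))$, $j=1,\dots,d$, converge jointly in distribution to independent vectors with laws $N(\boldsymbol\beta_j(x_j),\mathbf V_j(x_j))$.*

## 5 Discussion

The proof is short because it aims only at the pointwise limit law. It does not give expansions in the supremum norm, such as those used for confidence bands in the additive model by Kim and Choi [2026]. Nor do we revisit the convergence of the iterative algorithm, a separate result of Yang et al. [2013] that holds for a wider range of bandwidths and is not needed here.

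Since Theorem 1 concerns interior points, one might expect smoothness on the open interval to be enough. However, backfitting can carry an error made near the boundary in one component into the interior of another.

**Proposition 1.** *There is a model with $d=2$ that satisfies (A1)–(A3), (B) and (C1), in which $G$ is continuous, $\mathbf Z$ is bounded, and the functions $\alpha_j$ and $E(Z_jZ_k\mid\mathbf X=\cdot)$ are infinitely differentiable on $(0,1)$ and $(0,1)^2$ respectively, but the local linear estimator $\hat\alpha_1$ of $\alpha_1$ satisfies $n^{2/5}(\hat\alpha_1(x)-\alpha_1(x))\to\infty$ in probability for every $x\in(0,1)$.*

This proposition only justifies our reading of (C2). It plays no part in the proof of the theorems.

## Appendix

We prove the lemmas and theorems for general $\ell$; the reader may take $\ell=1$. Note that $r_n=(nh)^{-1/2}$ and $nh^4\to\infty$. The symbol $\lesssim$ hides a constant that does not depend on $n$ or on the arguments of the functions involved. We take $n$ so large that all $h_j\le1/2$.

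For $x\in[0,1]$, the set $J_j(x)=\{t:x+h_jt\in[0,1]\}$ contains $[0,1]$ or $[-1,0]$. The denominator in (3) therefore lies between $h_j/2$ and $h_j$, and

$$
|\mathbf W_{i,j}(x)|\lesssim h^{-1}|\mathbf Z_i|\,I(|X_{i,j}-x|\le h_j). \tag{10}
$$

Both $p$ and $E(|\mathbf Z|^2\mid\mathbf X)$ are bounded. So, for $k\ne j$ and integrable $\psi$,

$$
\begin{gathered}
E\big[|\mathbf W_{1,j}(x)|(1+|\mathbf Z_1|)\big]\lesssim1,\qquad
E\big[|\mathbf W_{1,j}(x)||\mathbf W_{1,k}(y)|\big]\lesssim1,\\
E\big|\mathbf W_{1,j}(x)Z_{1,k}\psi(X_{1,k})\big|\lesssim\int_0^1|\psi|.
\end{gathered} \tag{11}
$$

For fixed $x\in(0,1)$ and large $n$, both $K_{h_j}(x,v)$ and $K_{h_j}(v,x)$ equal $h_j^{-1}K((v-x)/h_j)$ for all $v$.

We first record the classical rate of the Kaplan–Meier estimator (compare Breslow and Crowley [1974]), with the usual argument.

**Lemma A.1.** *If $G$ is continuous, then $\max_i|\Delta_i|=O_p(n^{-1/2})$.*

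*Proof.* Let $S(t)=P(T\ge t)$ and $N(t)=P(T\le t,\delta=0)$. Their empirical versions $S_n$ and $N_n$ have uniform error $O_p(n^{-1/2})$, and $S(\tau_0)>0$. By (A1) and the continuity of $G$, $-\log(1-G(t))=\int_{-\infty}^tdN/S$ for $t\le\tau_0$. Taking logarithms in the product that defines $\hat G$, we get, uniformly in $t\le\tau_0$,

$$
\log\frac{1-G(t)}{1-\hat G(t)}=\int_{-\infty}^t\Big(\frac1{S_n}-\frac1S\Big)dN_n+\int_{-\infty}^t\frac{d(N_n-N)}{S}+O_p(n^{-1}).
$$

Both integrals are uniformly $O_p(n^{-1/2})$. For the second, integrate by parts, using that $1/S$ is monotone and bounded on $(-\infty,\tau_0]$. The claim follows because $Y_i^G$ is bounded and $\Delta_i=0$ when $T_i>\tau_0$. □

**Proof of Lemma 1.** In (6), condition on $\mathbf X_i$ and apply (B1). This gives

$$
\begin{aligned}
E\langle\mathbf f,\hat A\mathbf f\rangle
&\ge\lambda\sum_jE\int_0^1\big[\mathbf w_j(x,X_j)^\top\mathbf f_j(x)\big]^2K_{h_j}(x,X_j)\,dx\\
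&\ge\lambda\,(\min p)\sum_j\int_0^1\!\int_{J_j(x)}\big[\mathbf w(t)^\top\mathbf f_j(x)\big]^2K(t)\,dt\,dx .
\end{aligned}
$$

The matrices $\int_0^1\mathbf w\mathbf w^\top K$ and $\int_{-1}^0\mathbf w\mathbf w^\top K$ are positive definite, because a nonzero polynomial has finitely many zeros. Hence $E\hat A\ge2c$ for some constant $c>0$.

Put $\mathbf D_j=\hat{\mathbf Q}_j-E\hat{\mathbf Q}_j$ and $\mathbf D_{jk}=\hat{\mathbf Q}_{jk}-E\hat{\mathbf Q}_{jk}$. The function $\mathbf w\mathbf w^\top K$ is Lipschitz, and the denominator in (3) does not involve $x$. So $\hat{\mathbf Q}_j$ is Lipschitz, and each of $\hat{\mathbf Q}_j(x)$, $\hat{\mathbf Q}_j'(x)$ and $\hat{\mathbf Q}_{jk}(x,y)$ is an average of i.i.d. terms of size $\lesssim h^{-2}|\mathbf Z_i|^2$. This bound also permits differentiation under the expectation. By (B2),

$$
E|\mathbf D_j(x)|^2+E|\mathbf D_j'(x)|^2+E|\mathbf D_{jk}(x,y)|^2\lesssim(nh^4)^{-1}\to0. \tag{12}
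$$

Since $\sup|\mathbf D_j|\le\int_0^1(|\mathbf D_j|+|\mathbf D_j'|)$, it follows from (5), the Cauchy–Schwarz inequality and (12) that

$$
\|\hat A-E\hat A\|_{op}\le\sum_j\int_0^1\big(|\mathbf D_j|+|\mathbf D_j'|\big)+\sum_{j\ne k}\Big(\iint|\mathbf D_{jk}|^2\Big)^{1/2}=o_p(1).
$$

Thus $P(\mathcal E_n)\to1$. □

**Proof of Lemma 2.** For $x,v\in(0,1)$, let

$$
R_j(x,v)=r_n^{-1}\big[\alpha_j(v)-\mathbf w_j(x,v)^\top\boldsymbol\theta_j(x)\big],\qquad
\bar R_j(v)=\int_0^1R_j(y,v)K_{h_j}(y,v)\,dy .
$$

By (1), (5) and $\int_0^1K_{h_k}(y,v)\,dy=1$,

$$
r_n^{-1}\boldsymbol\rho_j(x)=\frac1n\sum_{i=1}^n\mathbf W_{i,j}(x)\Big[Z_{i,j}R_j(x,X_{i,j})+\sum_{k\ne j}Z_{i,k}\bar R_k(X_{i,k})\Big]. \tag{13}
$$

Taylor's theorem shows that $|R_j(x,v)|\lesssim1$ for $|v-x|\le h_j$. It also shows that, for fixed $x\in(0,1)$ and $|t|\le1$, both $R_j(x,x+h_jt)$ and $R_j(x-h_jt,x)$ converge to

$$
\frac{b_j^{\ell+1}\alpha_j^{(\ell+1)}(x)}{(\ell+1)!}\,\pi(t),\qquad\text{where }\ \pi(t)=t^{\ell+1}-\mathbf w(t)^\top\boldsymbol\Omega_1^{-1}\boldsymbol\eta .
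$$

For $\ell=1$, $\pi(t)=t^2-\mu_2$. By construction $\int\mathbf w\pi K=\mathbf 0$, and in particular $\int\pi K=0$. Bounded convergence now handles both parts of the mean of (13).

* The function $\bar R_k$ is uniformly bounded, and for fixed $v$ and large $n$ it equals $\int R_k(v-h_kt,v)K(t)\,dt$, which tends to zero. Thus $\int_0^1|\bar R_k|\to0$. By (11), the means of the terms with $k\ne j$ tend to zero uniformly in $x$.
* The mean of the remaining term is uniformly bounded by (11). For fixed $x$ and large $n$ it equals $\int\mathbf w(t)R_j(x,x+h_jt)q_j(x+h_jt)K(t)\,dt$, which tends to zero.

By (10) and (B2), each coordinate of (13) has variance $\lesssim(nh^2)^{-1}$. Therefore $E|r_n^{-1}\boldsymbol\rho_j(x)|^2$ is uniformly bounded and tends to zero for every $x\in(0,1)$. Its integral over $x$ then tends to zero as well. □

**Proof of Lemma 3.** Let $\mathbf g=\hat A^{-1}\mathbf u_n$ on $\mathcal E_n$ and $\mathbf g=\mathbf 0$ otherwise. The weights $a_i=\langle\mathbf g,\mathbf W_i\rangle$ depend only on the covariates, and (7) gives

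$$
\frac1n\sum_{i=1}^na_i^2\le\langle\mathbf g,\hat A\mathbf g\rangle\le c^{-1}\|\mathbf u_n\|^2=O_p(1).
$$

On $\mathcal E_n$, self-adjointness and (9) yield

$$
\langle\mathbf u_n,\mathbf e\rangle=\langle\mathbf g,\hat A\mathbf e\rangle
=\frac1n\sum_{i=1}^na_i\varepsilon_i+\frac1n\sum_{i=1}^na_i\Delta_i+\langle\mathbf g,\boldsymbol\rho\rangle .
$$

Given the covariates, the first term has mean zero and variance $\lesssim n^{-2}\sum_ia_i^2$, so it is $O_p(n^{-1/2})$. The second is $O_p(n^{-1/2})$ by the Cauchy–Schwarz inequality and Lemma A.1. The third is bounded by $c^{-1}\|\mathbf u_n\|\|\boldsymbol\rho\|$, which is $o_p(r_n)$ by Lemma 2. Finally, $n^{-1/2}=o(r_n)$. □

**Proof of Theorems 1 and 2.** Fix $x\in(0,1)$. On $\mathcal E_n$, the $j$th component of (9) reads

$$
\hat{\mathbf Q}_j(x)\mathbf e_j(x)=\frac1n\sum_{i=1}^n\mathbf W_{i,j}(x)\varepsilon_i
+\frac1n\sum_{i=1}^n\mathbf W_{i,j}(x)\Delta_i+\boldsymbol\rho_j(x)
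-\sum_{k\ne j}\int_0^1\hat{\mathbf Q}_{jk}(x,y)\mathbf e_k(y)\,dy .
$$

The second term on the right is $O_p(n^{-1/2})$ by (11) and Lemma A.1. The third is $o_p(r_n)$ by Lemma 2. By (11) and (12),

$$
E\int_0^1|\hat{\mathbf Q}_{jk}(x,y)|^2\,dy\lesssim1, \tag{14}
$$

so Lemma 3 applies to each coordinate of the last term and shows that it is $o_p(r_n)$.

On the left, $E\hat{\mathbf Q}_j(x)=\int\mathbf w(t)\mathbf w(t)^\top K(t)q_j(x+h_jt)\,dt$ for large $n$. With (12), this shows that $\hat{\mathbf Q}_j(x)\to q_j(x)\boldsymbol\Omega_1$ in probability. We have obtained

$$
r_n^{-1}\big(\hat{\boldsymbol\alpha}_j(x_j)-\boldsymbol\alpha_j(x_j)\big)
=\boldsymbol\beta_j(x_j)+\hat{\mathbf Q}_j(x_j)^{-1}\mathbf S_j+o_p(1),\qquad
\mathbf S_j=\sqrt{\frac hn}\sum_{i=1}^n\mathbf W_{i,j}(x_j)\varepsilon_i . \tag{15}
$$

The vector $(\mathbf S_1,\dots,\mathbf S_d)$ is a sum of i.i.d. centred terms. For large $n$,

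$$
\mathrm{Var}(\mathbf S_j)=\frac h{h_j}\int\mathbf w(t)\mathbf w(t)^\top K(t)^2s_j(x_j+h_jt)\,dt\to\frac{s_j(x_j)}{b_j}\boldsymbol\Omega_2 ,
$$

while $|\mathrm{Cov}(\mathbf S_j,\mathbf S_k)|\lesssim h$ for $j\ne k$ by (11). By (10) and (B2), the fourth moments of the summands add up to $O((nh^2)^{-1})=o(1)$. Lyapunov's theorem shows that the $\mathbf S_j$ converge jointly to independent $N(\mathbf 0,b_j^{-1}s_j(x_j)\boldsymbol\Omega_2)$ vectors. Both theorems follow from (15) and Slutsky's lemma. □

**Proof of Proposition 1.** Let $a(v)=\frac12v\sin(1/v)$, with $a(0)=0$. Take $\mathbf X$ uniform on $[0,1]^2$, $Z_1=1$, and $Z_2\in\{-1,1\}$ with $E(Z_2\mid\mathbf X)=a(X_2)$. According to an independent fair coin, let $Y=2Z_2a(X_2)$ or $Y=2$. Let $C$ be uniform on $[3,4]$ and independent of everything else. Take $\phi(y)=yI(|y|\le1)$, $\tau_0=1$, $h_1=h_2=h=n^{-1/5}$, and any $K$ as in (B4).

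Then $Y_i^{\hat G}=\phi(Y_i)$, $\alpha_1=0$, $\alpha_2=a$ and $\sigma_G^2(\mathbf U)=a(X_2)^2$. Since $a$ is continuous and $|a|\le1/2$, all the stated conditions hold.

We first solve the expected SBF equation. For each $x$, let $L(x,v)=\mathbf w_2(x,v)^\top\boldsymbol\gamma(x)$ be the least squares fit to $a(v)$ under the weight $K_h(x,v)\,dv$. Its Gram matrix is $E\hat{\mathbf Q}_2(x)\ge2c$, so $|\boldsymbol\gamma|\lesssim1$. With the probability measure $d\nu=K_h(x,v)\,dx\,dv$, put

$$
B=\int L^2d\nu=\int aL\,d\nu\le\frac14,\qquad D=\int(a-L)^2d\nu=\int a^2d\nu-B,\qquad\kappa=\frac D{1-B}.
$$

Let $\boldsymbol\theta_1^*=(\kappa,0)^\top$, $\boldsymbol\theta_2^*=(1-\kappa)\boldsymbol\gamma$ and $\boldsymbol\zeta=n^{-1}\sum_i\mathbf W_i\phi(Y_i)-\hat A\boldsymbol\theta^*$. Then

$$
\begin{aligned}
E\boldsymbol\zeta_1(x)&=\big[D+B-\kappa-(1-\kappa)B\big]\,E\mathbf W_{1,1}(x)=\mathbf 0,\\
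E\boldsymbol\zeta_2(x)&=(1-\kappa)\int_0^1\mathbf w_2(x,v)\big[a(v)-L(x,v)\big]K_h(x,v)\,dv=\mathbf 0 .
\end{aligned}
$$

Each $\boldsymbol\zeta_j(x)$ is thus an average of centred i.i.d. terms of size $\lesssim|\mathbf W_{i,j}(x)|$, so $E|\boldsymbol\zeta_j(x)|^2\lesssim(nh)^{-1}=r_n^2$. On $\mathcal E_n$ we have $\hat A(\hat{\boldsymbol\alpha}-\boldsymbol\theta^*)=\boldsymbol\zeta$, and Lemma 1 gives $\|\hat{\boldsymbol\alpha}-\boldsymbol\theta^*\|=O_p(r_n)$. The first component of the same equation, together with (14), gives

$$
\hat\alpha_1(x)=\kappa+O_p(n^{-2/5}).
$$

It remains to bound $\kappa$ from below. Uniformly for $y\in[\sqrt h,2\sqrt h]$ and $|t|\le1$,

$$
a(y+ht)=\frac y2\Big[\sin\Big(\frac1y-\frac h{y^2}\,t\Big)+O(\sqrt h)\Big],\qquad \frac h{y^2}\in\Big[\frac14,1\Big],
$$

and $K_h(y,y+ht)=K(t)/h$ for large $n$. The distance in $L_2(K(t)\,dt)$ from $\sin(\vartheta-\omega t)$ to the affine functions is positive and continuous in $(\vartheta,\omega)\in[0,2\pi]\times[1/4,1]$, so it is bounded away from zero. Consequently

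$$
\kappa\ge D\gtrsim\int_{\sqrt h}^{2\sqrt h}y^2\,dy\ge h^{3/2}=n^{-3/10},
$$

and $n^{2/5}\hat\alpha_1(x)\to\infty$ in probability. □
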